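\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Until}{\mathbin{\mathcal{U}}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Bd}{\mathcal{B}}
\newcommand{\Kinds}{\mathcal{K}}
\newcommand{\kf}{\mathsf{f}}
\newcommand{\kl}{\mathsf{l}}
\newcommand{\kg}{\mathsf{g}}
\newcommand{\kb}{\mathsf{b}}
\newcommand{\ke}{\mathsf{e}}
\newcommand{\ko}{\mathsf{o}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}

\begin{document}
\title{Temporal Specifications on Analytic Stochastic\\ Differential Equations without Hysteresis}
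\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study whether a stochastic differential equation (SDE) satisfies a temporal formula with probability one, when propositions are read from the current state and time is continuous. The label of a trajectory can then change infinitely often in finite time. We prove that this chattering has a single form. Suppose that the coefficients and the predicates are real analytic, that solutions do not explode, and that the initial state lies on no predicate boundary. Then, almost surely, the label consists of locally finitely many constant stretches, isolated points and \emph{bursts}, which are Cantor sets of boundary times with two densely interleaved families of gaps. The noise may be arbitrarily degenerate. For locally Lipschitz coefficients and $C^2$ predicates, the same holds for almost every choice of thresholds. In both settings, continuous-time linear temporal logic (LTL) translates exactly into LTL on words and has sound and complete certificates. We then consider rational polynomial predicates and two classes of analytic SDEs: those with bracket-generating noise, and second-order systems with nondegenerate noise in the velocity and predicates on the position. For recurrent systems in these classes, almost-sure satisfaction over an infinite horizon is decidable for LTL and for signal temporal logic with nonpunctual intervals. With punctual intervals, the problem is decidable for these classes over a bounded horizon, and undecidable over an infinite horizon already for Brownian motion on the line.
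\end{abstract}

\begin{IEEEkeywords}
Almost-sure verification, Certificates, Chattering, Decidability, Signal temporal logic, Stochastic differential equations.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{temporal} requirement on a stochastic differential equation (SDE) is built from propositions such as ``the state is in the safe set''. Automata-based verification needs the truth values of these propositions along a trajectory to form a word. For a diffusion they do not, because a trajectory that reaches a boundary typically crosses it infinitely often at once. We ask what the label of a trajectory looks like, and whether its almost-sure properties can be certified, or even decided, without changing the propositions.

For models with finitely many label changes in finite time, these questions are well understood. Almost-sure satisfaction of linear temporal logic (LTL) is decidable on finite Markov chains~\cite{cy}, and complete supermartingale certificates for $\omega$-regular properties are developed in~\cite{abate}. On finitely variable signals, metric temporal logic is decidable when punctual intervals are excluded~\cite{afh} or the horizon is bounded~\cite{orw}. Time-bounded metric properties of finite continuous-time Markov chains are approximated in~\cite{cdkm}.

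For SDEs, certificates are available for safety, reach-avoid and almost-sure reachability~\cite{prajna,xue,kms}. Metric formulas are treated by discretization in~\cite{futopcu}. Ikeda, Yamagata and Kihara~\cite{iyk} prove that their continuous semantics defines measurable events. They also show that discretization can fail to converge for nested formulas, and prove convergence for a class of formulas without nesting. The robustness process of until-free formulas is studied in~\cite{reng}.

The closest work is that of Bahari Kordabad, Majumdar, Mamduhi and Soudjani~\cite{source}, who obtain sound and complete certificates for almost-sure LTL on SDEs. To get a word, they replace the given label by a hysteretic one, which switches only after the trajectory has crossed a band around the boundary. With the given label, they treat only requirements on which closed sets are visited, once or recurrently. The replacement changes the specification, and a thin band does not make the change small. Section~\ref{sec:examples} gives a formula that holds on every trajectory but has probability zero under their band construction for all band widths.

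We keep the given label and determine its structure. The model case is the zero set of Brownian motion, a Cantor set with positive and negative excursions near each of its points~\cite[Sec.~2.9]{ks}. We call this pattern a burst. Degenerate noise and intersecting boundaries could conceivably produce many other patterns, such as infinitely many clean crossings before a finite time, or a spiral into a corner. We show that, for analytic systems started off the boundaries, bursts are the only way in which label changes accumulate. A burst has nine kinds of points, and no untimed formula distinguishes two points of the same kind. It can therefore be replaced by one letter.

Our results, all for nonexplosive SDEs started off the boundaries, are these.
\begin{itemize}
\item The label is almost surely a locally finite concatenation of constant stretches, points and bursts. This holds for all analytic coefficients and predicates, and for locally Lipschitz coefficients with $C^2$ predicates at almost every threshold (Theorem~\ref{thm:tame}).
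\item In both settings, continuous-time LTL has an exact translation of linear size into LTL on words (Theorem~\ref{thm:translation}). Hence it has sound and complete certificates (Corollary~\ref{cor:cert}).
\item For rational polynomial predicates and the two classes of analytic SDEs in Assumption~\ref{ass:class}, almost-sure satisfaction is decidable for nonpunctual formulas if the system is recurrent, and for all formulas of bounded horizon (Theorem~\ref{thm:decide}). The first class includes the elliptic systems.
\item With punctual intervals and an infinite horizon, the problem is undecidable for one-dimensional Brownian motion (Theorem~\ref{thm:undecidable}).
\end{itemize}

Section~\ref{sec:prelim} fixes the model and the logic. Sections~\ref{sec:structure}, \ref{sec:traces} and~\ref{sec:decide} treat the structure of the label, the translation and decidability, in this order. Examples and concluding remarks follow in Sections~\ref{sec:examples} and~\ref{sec:conclusion}. All proofs are collected in the Appendix.

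\section{Preliminaries and Problem Formulation}
\label{sec:prelim}

\subsection{Stochastic System Model}

Let $W$ be an $m$-dimensional Brownian motion on a filtered probability space with the usual conditions, and consider
\begin{equation}
\dd X_t=f(X_t)\,\dd t+g(X_t)\,\dd W_t,\qquad X_0=x\in\R^n.
\label{eq:sde}
\end{equation}
The following assumption is in force throughout. It is weaker than~\cite[Assumption~1]{source}.

\begin{assumption}[Well-Posedness]
\label{ass:sde}
The maps $f$ and $g$ are locally Lipschitz, and the solution from every initial state almost surely does not explode.
\end{assumption}

We write $\Pr_x$ for the law of the solution. For smooth coefficients, let $V_1,\dots,V_m$ be the columns of $g$ and let $V_0=f-\frac12\sum_{j\ge1}(DV_j)V_j$. The generator is then $\mathcal L=V_0+\frac12\sum_{j\ge1}V_j^2$. ``Analytic'' always means real analytic.

The \emph{predicates} are continuous functions $p_1,\dots,p_N:\R^n\to\R$. The label of $y\in\R^n$ is
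\[
L(y)=(\sgn p_1(y),\dots,\sgn p_N(y))\in\Sigma=\{-,0,+\}^N,
\]
and the \emph{boundary} is $\Bd=\{p_1\cdots p_N=0\}$. The \emph{label signal} is $\Lambda_t=L(X_t)$. We call $t$ a \emph{boundary time} if $X_t\in\Bd$.

\subsection{Temporal Specifications}

A signal is any map from $[0,\infty)$ to a finite alphabet. It is \emph{finitely variable} if it has finitely many discontinuities in each bounded interval. Formulas are generated by
\[
\varphi::=a\mid\neg\varphi\mid\varphi\wedge\varphi\mid\varphi\Until\varphi\mid\Diamond_I\varphi ,
\]
where $a$ is a set of letters and $I\subseteq[0,\infty)$ is a nonempty bounded interval with integer endpoints. Rational endpoints reduce to integers by a change of the time unit. The atom $a$ holds at time $t$ if $\Lambda_t\in a$. The formula $\alpha\Until\beta$ holds at $t$ if $\beta$ holds at some $t'>t$ and $\alpha$ holds throughout $(t,t')$. The formula $\Diamond_I\alpha$ holds at $t$ if $\alpha$ holds somewhere in $t+I$. We write $\Lambda\models\varphi$ if $\varphi$ holds at time $0$. This event is measurable~\cite{iyk}.

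Let $\top$ be the atom $\Sigma$, and put $\Diamond\alpha=\top\Until\alpha$, $\Box\alpha=\neg\Diamond\neg\alpha$ and $\Box_I\alpha=\neg\Diamond_I\neg\alpha$. Timed until operators are definable~\cite{mnp}. For instance, $\alpha\Until_{(a,b)}\beta$ with $0<a<b$ is $\Diamond_{(a,b)}\beta\wedge\Box_{(0,a]}(\alpha\wedge(\alpha\Until\beta))$.

We distinguish three families of formulas.
\begin{itemize}
\item A formula is \emph{untimed} if it contains no $\Diamond_I$. This is continuous-time LTL, which has no \emph{next} operator.
\item It is \emph{nonpunctual} if no $I$ is a single point. This is metric interval temporal logic~\cite{afh}, or signal temporal logic~\cite{mn} with unbounded operators allowed.
\item It has \emph{horizon} $R\in\N$ if its truth at time $0$ depends only on the signal on $[0,R]$. A formula built from bounded timed operators has the sum of their right endpoints as a horizon.
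\end{itemize}

\subsection{Almost-Sure Verification Problem}

\begin{problem}[Verification with the Given Label]
\label{prob:main}
Given the SDE~\eqref{eq:sde}, predicates with $x\notin\Bd$, and a formula $\varphi$,
\begin{enumerate}
\item[(a)] find a certificate that exists exactly when $\Pr_x(\Lambda\models\varphi)=1$, and
\item[(b)] decide whether $\Pr_x(\Lambda\models\varphi)=1$.
\end{enumerate}
\end{problem}

Both parts rest on the description of $\Lambda$ in the next section.

\section{Structure of the Label Signal}
\label{sec:structure}

\subsection{Bursts and Tame Signals}

A Cantor set is a nonempty compact nowhere dense subset of $\R$ without isolated points. A \emph{frame} is the convex hull $K$ of a Cantor set $Z$, together with a colouring of the \emph{gaps}, i.e., the components of $K\setminus Z$, by $-$ and $+$. We require every neighbourhood of a point of $Z$ to meet gaps of both colours.

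\begin{definition}[Burst and Tame Signal]
A \emph{burst} of a signal is a frame on which the signal equals a letter $h_0$ on $Z$, a letter $h_-$ on all gaps of colour $-$, and a letter $h_+$ on all gaps of colour $+$. We allow $h_-=h_+$. A signal is \emph{tame} if there is a locally finite family of disjoint \emph{events} in $(0,\infty)$, each a single point or a burst, such that the signal is constant on every component of the rest of $[0,\infty)$. Locally finite means that each bounded interval meets finitely many members.
\end{definition}

\begin{theorem}[Almost-Sure Tameness]
\label{thm:tame}
Let Assumption~\ref{ass:sde} hold and fix $x\in\R^n$.
\begin{enumerate}
\item[(a)] If $p_1,\dots,p_N$ are of class $C^2$, then for Lebesgue-almost every $\theta\in\R^N$ the label signal of the predicates $p_i-\theta_i$ is $\Pr_x$-almost surely tame.
\item[(b)] If $f$, $g$ and $p_1,\dots,p_N$ are analytic and $x\notin\Bd$, then $\Lambda$ is $\Pr_x$-almost surely tame.
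\end{enumerate}
In both cases the boundary times almost surely form a Lebesgue-null set.
\end{theorem}

Part (b) places no condition on the rank of $g$, and the boundaries may be singular or tangent to each other. For $g=0$ it corresponds to the classical fact that an analytic function has isolated zeros along a trajectory of an analytic vector field, unless it vanishes identically there. The next two subsections give the ingredients of the proof.

\subsection{Occupation Estimates}

In this subsection only, $X$ is any continuous adapted process on a time interval $[u,v]$ with values in a manifold $M$. Let $Y=F(X)$ take values in $\R^k$ and satisfy $\dd Y=b(X)\,\dd t+c(X)\,\dd W$, with $F$, $b$ and $c$ continuous. For an open set $O\subseteq M$, suppose that
\begin{equation}
\liminf_{r\downarrow0}r^{-k}\mu(r)<\infty,\qquad\text{where}\quad
\mu(r)=\E\int_u^v\one\{X_t\in O,\ \lVert Y_t\rVert\le r\}\,\dd t .
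\label{eq:occupation}
\end{equation}

\begin{lemma}[Two Conditions Are Never Met Together]
\label{lem:two}
If~\eqref{eq:occupation} holds with $k=2$, then almost surely no $t\in[u,v)$ has $X_t\in O$ and $Y_t=0$.
\end{lemma}

We call a continuous real function on an open interval \emph{simple} if it has exactly one zero, or if its zero set is nowhere dense, has no isolated point, and the function takes both signs near every zero.

\begin{lemma}[One Condition Is Met in a Simple Pattern]
\label{lem:one}
If~\eqref{eq:occupation} holds with $k=1$, then almost surely the times $t\in(u,v)$ with $X_t\in O$ and $Y_t=0$ form a null set, and each of them has a neighbourhood on which $Y$ is simple.
\end{lemma}

For nondegenerate diffusions, the avoidance of submanifolds of codimension two is due to Ramasubramanian~\cite{rama}. The proof of Lemma~\ref{lem:one} shows that only the drift can produce one-sided departures from a level, in the spirit of the nonincrease of Brownian motion~\cite{dek}.

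\subsection{Analytic Systems}

Condition~\eqref{eq:occupation} holds at almost every level by differentiation of measures, which gives Theorem~\ref{thm:tame}(a). To obtain it at a prescribed level, we pass to the manifold that carries the process.

Let $\mathfrak g$ be the Lie algebra generated by analytic fields $V_0,\dots,V_m$. By Nagano's theorem~\cite{nagano}, $\R^n$ is partitioned into maximal connected immersed analytic submanifolds, the \emph{leaves}, whose tangent space at every point $y$ is $\mathfrak g(y)$.

\begin{proposition}[Occupation Density on the Leaf]
\label{prop:leaf}
Let $f$ and $g$ be analytic and let $M$ be the leaf through $x$. Almost surely, $X$ stays in $M$ and is continuous in the manifold topology of $M$. The measure $G(A)=\E_x\int_0^\infty e^{-t}\one_A(X_t)\,\dd t$ has a smooth density on $M\setminus\{x\}$.
\end{proposition}

A subset of an analytic manifold is \emph{thin} if countably many analytic submanifolds of codimension at least two cover it. A boundary point $z$ is \emph{regular} if, near $z$,
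\[
p_i=s^{k_i}u_i\qquad(i=1,\dots,N),
\]
where $k_i\in\N$ and $s,u_i$ are analytic, with $s(z)=0$, $\dd s(z)\ne0$ and $u_i(z)\ne0$. Near such a point the boundary is $\{s=0\}$ and the label is a function of $\sgn s$.

\begin{lemma}[Singular Boundary Points]
\label{lem:regular}
If $p_1,\dots,p_N$ are analytic and not identically zero on a connected analytic manifold, then the boundary points that are not regular form a thin set.
\end{lemma}

On the leaf, Lemma~\ref{lem:two} keeps the process away from these points, and Lemma~\ref{lem:one} applies to $s(X)$ at the regular ones.

\section{Exact Traces and Complete Certificates}
\label{sec:traces}

We now shrink every burst to an instant and rewrite the formula accordingly. The gaps of a frame form a dense shuffle, a construction that is standard in the temporal logic of linear orders~\cite{bg,fmr}.

\subsection{Collapsed Signals}

The points of a frame have nine \emph{kinds}. The first and last points have kinds $\kf$ and $\kl$. The points, the left endpoint and the right endpoint of a gap of colour $\pm$ have kinds $\kg\pm$, $\kb\pm$ and $\ke\pm$. All other points have kind $\ko$. Let $\Kinds$ be the set of kinds and $\Kinds^\circ=\Kinds\setminus\{\kf,\kl\}$.

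A \emph{framing} of a signal $\Lambda$ is a locally finite family of disjoint frames in $(0,\infty)$ such that $\Lambda$ is constant on each kind in each frame, and on each component of the complement of the frames. Every tame signal has a framing: keep the bursts, and make each point event the first point of a short frame. By convention, a time outside the frames has all nine kinds.

A \emph{collapse} is a continuous nondecreasing surjection $\pi:[0,\infty)\to[0,\infty)$ whose nontrivial fibres are exactly the frames. The \emph{collapsed signal} $\Lambda^\flat$ has the alphabet $\Sigma^\Kinds$, and $\Lambda^\flat_s(\kappa)$ is the value of $\Lambda$ at the points of kind $\kappa$ in $\pi^{-1}(s)$. It is finitely variable. The collapse is \emph{periodic} if the frames are the translates by $0,1,2,\dots$ of finitely many frames in $(0,1)$, and $\pi(t+1)=\pi(t)+1$.

Let $0=s_0<s_1<\cdots$ tend to infinity and include all discontinuities of $\Lambda^\flat$. The word whose $j$th letter consists of $\Lambda^\flat_{s_j}$ and the value of $\Lambda^\flat$ on $(s_j,s_{j+1})$ is called a \emph{trace} of $\Lambda$.

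\subsection{Exact Preservation of Satisfaction}

For each formula $\varphi$ and kind $\kappa$ we define a formula $\varphi^\kappa$ over $\Sigma^\Kinds$. For an atom, $a^\kappa=\{\ell\in\Sigma^\Kinds:\ell(\kappa)\in a\}$. The translation commutes with Boolean connectives. For $\varphi=\alpha\Until\beta$, put $A=\bigwedge_{\kappa\in\Kinds^\circ}\alpha^\kappa$ and $B=\bigvee_{\kappa\ne\kf}\beta^\kappa$, and define
\begin{align}
\varphi^\kl&=\bigl(\alpha^\kf\wedge A\wedge\alpha^\kl\bigr)\Until\bigl(\beta^\kf\vee(\alpha^\kf\wedge A\wedge B)\bigr),\label{eq:u1}\\
\varphi^\kf=\varphi^{\ke\pm}=\varphi^\ko&=A\wedge\bigl(B\vee(\alpha^\kl\wedge\varphi^\kl)\bigr),\label{eq:u2}\\
\varphi^{\kb\pm}=\varphi^{\kg\pm}&=\alpha^{\kg\pm}\wedge\bigl(\beta^{\kg\pm}\vee\beta^{\ke\pm}\vee(\alpha^{\ke\pm}\wedge\varphi^\ko)\bigr).\label{eq:u3}
\end{align}
For a punctual $I$, let $(\Diamond_I\alpha)^\kappa=\Diamond_I\alpha^\kappa$. For $I$ with endpoints $a<b$, let
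\begin{equation}
(\Diamond_I\alpha)^\kappa=\Bigl(\Diamond_{(a,b)}\bigvee_{\lambda\in\Kinds}\alpha^\lambda\Bigr)\vee\Bigl(\Diamond_{[a,b)}\bigvee_{\lambda\in\Kinds_1}\alpha^\lambda\Bigr)\vee\Bigl(\Diamond_{(a,b]}\bigvee_{\lambda\in\Kinds_2}\alpha^\lambda\Bigr).
\label{eq:diamond}
\end{equation}
Here $\Kinds_1$ is $\Kinds\setminus\{\kf\}$ if $\kappa\ne\kl$ and empty otherwise, with $\kappa$ added if $a\in I$. Likewise, $\Kinds_2$ is $\Kinds\setminus\{\kl\}$ if $\kappa\ne\kf$ and empty otherwise, with $\kappa$ added if $b\in I$. We write $\varphi^\flat=\varphi^\kf$. Untimed formulas remain untimed, and nonpunctual formulas remain nonpunctual.

\begin{theorem}[Exact Translation]
\label{thm:translation}
Let $\Lambda$ be a signal with a framing and a collapse.
\begin{enumerate}
\item[(a)] If $\varphi$ is untimed or the collapse is periodic, then $\Lambda\models\varphi$ if and only if $\Lambda^\flat\models\varphi^\flat$.
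\item[(b)] From an untimed $\varphi$ alone one can compute a discrete-time LTL formula $\widehat\varphi$, with $O(\lvert\varphi\rvert)$ distinct subformulas, that holds on any given trace of $\Lambda$ if and only if $\Lambda\models\varphi$.
\end{enumerate}
\end{theorem}

\subsection{Certificates}

We use the following result of~\cite[Def.~2, Thm.~5]{source}, which builds on~\cite{abate}. A Borel Streett condition on a Markov chain with a standard Borel state space holds almost surely from a given state if and only if it has a Streett certificate whose invariance function vanishes at that state. Such a certificate consists of Borel sets and functions whose conditions involve at most one transition. Parity conditions are Streett conditions.

\begin{corollary}[Complete Certificates for the Given Label]
\label{cor:cert}
Consider the setting of Theorem~\ref{thm:tame}(b), or that of Theorem~\ref{thm:tame}(a) with a nonexceptional $\theta$, and let $\varphi$ be untimed. For almost every $\delta>0$, the samples $X_{k\delta}$, extended by a finite-valued component, form a Markov chain with a parity condition that is $\Pr_x$-almost surely equivalent to $\Lambda\models\varphi$. Hence $\Pr_x(\Lambda\models\varphi)=1$ if and only if this chain has a Streett certificate whose invariance function vanishes at the initial state.
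\end{corollary}

This settles Problem~\ref{prob:main}(a) for untimed formulas in these settings. We turn to part (b).

\section{Decidability of Almost-Sure Verification}
\label{sec:decide}

\begin{assumption}[Two Classes of Systems]
\label{ass:class}
The coefficients $f,g$ are analytic, the predicates are polynomials with rational coefficients, and $x\notin\Bd$ is rational. Moreover, one of the following holds.
\begin{enumerate}
\item[(i)] The fields $V_1,\dots,V_m$ and their iterated brackets span $\R^n$ at every point.
\item[(ii)] The state is $(q,v)\in\R^k\times\R^k$ with $\dd q=v\,\dd t$, the last $k$ rows of $g$ have rank $k$ at every point, and the predicates depend on $q$ only.
\end{enumerate}
\end{assumption}

Case (i) holds whenever $gg^\top$ is everywhere positive definite. Case (ii) describes mechanical systems driven by random forces. The system is \emph{recurrent} if $\Pr_x$-almost surely it visits every neighbourhood of $x$ at arbitrarily large times.

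\subsection{Cell Graph and Generic Walks}

We regard the predicates as functions on $\R^k$, with $k=n$ in case (i). The \emph{cells} are the components of $\R^k\setminus\Bd$. A regular boundary point with label $h$ whose two sides lie in the cells $c$ and $c'$ defines \emph{edges} $(c,h,c')$ and $(c',h,c)$. This gives the finite \emph{cell graph}.

A \emph{walk} $w$ consists of edges $(c_{i-1},h_i,c_i)$, $i=1,\dots,l$, where $c_0$ is the cell of $x$, and of times $0<s_1<\dots<s_l<T$. It is \emph{generic} if $0,s_1,\dots,s_l,T$ have distinct fractional parts.

Let $\bot$ be a new letter. A walk defines a finitely variable signal $w^\flat$ over $(\Sigma\cup\{\bot\})^\Kinds$. From time $T$ on, all its components are $\bot$. At earlier times other than the $s_i$, they all equal the label of the current cell. At $s_i$ they are as follows.
\begin{itemize}
\item In case (i), the components $\kg-$ and $\kg+$ are the labels of $c_{i-1}$ and $c_i$, and the others are $h_i$.
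\item In case (ii), the component $\kf$ is $h_i$, and the others are the label of $c_i$.
\end{itemize}

Let $\Lambda^T$ equal $\Lambda$ before $T$ and $\bot$ from $T$ on. We say that $w$ \emph{describes} $\Lambda$ if $w^\flat$ is the collapsed signal of $\Lambda^T$ under some periodic collapse.

\begin{proposition}[Generic Walks Describe the Trajectories]
\label{prop:walks}
Let Assumption~\ref{ass:class} hold.
\begin{enumerate}
\item[(a)] For every noninteger $T>0$, almost surely some generic walk with end time $T$ describes $\Lambda$.
\item[(b)] For every generic walk $w$ there is an open set $\mathcal O\subseteq C([0,T],\R^n)$ with $\Pr_x(\mathcal O)>0$ such that, from every initial state off the boundary, $w$ describes $\Lambda$ almost surely on $\mathcal O$.
\end{enumerate}
\end{proposition}

\subsection{Reduction to Finite Walks}

To connect finite walks with an infinite horizon, we use the strong and weak readings of a formula on a truncated signal~\cite{eisner}. Put $a^+=a$, $a^-=a\cup\{\bot\}$ and $(\neg\alpha)^\pm=\neg\alpha^\mp$, and let both maps commute with $\wedge$, $\Until$ and $\Diamond_I$. A formula $\chi$ is \emph{feasible} if $w^\flat\models(\chi^+)^\flat$ for some generic walk $w$.

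We \emph{prune} a formula from the inside out, which is also the order of elimination in~\cite{cy}. A subformula $\alpha\Until\beta$ whose arguments are already pruned is kept if $\Diamond\beta$ is feasible. Otherwise it is replaced by the false atom $\varnothing$.

\begin{proposition}[Finite Criterion]
\label{prop:criterion}
Let Assumption~\ref{ass:class} hold and let the system be recurrent. Let $\varphi$ be any formula and $\varphi'$ its pruning. Then $\Pr_x(\Lambda\models\varphi)=1$ if and only if $\neg\varphi'$ is not feasible.
\end{proposition}

\begin{lemma}[Deciding Feasibility]
\label{lem:feasible}
The cell graph and the cell of $x$ are computable from the predicates and $x$. Feasibility of nonpunctual formulas is decidable.
\end{lemma}

The restriction to generic walks is related to the robust emptiness problem for timed automata~\cite{ghj}.

\subsection{Decidability and Its Limit}

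\begin{theorem}[Decidability of Almost-Sure Satisfaction]
\label{thm:decide}
Let Assumptions~\ref{ass:sde} and~\ref{ass:class} hold. Given the predicates, $x$, the case of Assumption~\ref{ass:class} and $\varphi$, one can decide whether $\Pr_x(\Lambda\models\varphi)=1$ in each of the following situations:
\begin{enumerate}
\item[(a)] the system is recurrent and $\varphi$ is nonpunctual;
\item[(b)] $\varphi$ is given together with a horizon.
\end{enumerate}
Moreover, two recurrent systems in the same case, with the same predicates and the same initial cell, satisfy the same formulas almost surely, punctual ones included.
\end{theorem}

The assumptions and recurrence are promises. The algorithm does not test them, and it never reads $f$ or $g$. In particular, it needs no transition kernel and solves no partial differential equation.

\begin{theorem}[Undecidability with Punctual Intervals]
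\label{thm:undecidable}
Let $X$ be one-dimensional Brownian motion started at $-1$. It is undecidable whether a given formula over predicates of the form $y-j$, $j\in\N$, holds almost surely.
\end{theorem}

This system is recurrent and belongs to case (i), so the restriction in Theorem~\ref{thm:decide}(a) cannot be dropped. The usual encodings of computations place events exactly one time unit apart, which has probability zero. Following the idea of robust undecidability in~\cite{hr}, we use an encoding that survives small changes of the times.

\section{Examples}
\label{sec:examples}

\subsection{Hysteresis Changes the Answer for All Band Widths}

Let $X$ be planar Brownian motion, with the propositions $a=\{y_1>0\}$, $b=\{y_2>0\}$ and $c=\{y_1+y_2>0\}$. The formula $\Box(a\wedge b\Rightarrow c)$ holds on every trajectory.

Now take the hysteretic label of~\cite[Lemma~4]{source} with arbitrary positive widths $\rho_a,\rho_b,\rho_c$. By symmetry, assume $\rho_a\ge\rho_b$. At the point $(2\rho_a,-R)$ with $R$ large, $a$ is on and $c$ is off. Follow the segment from there to $(-\rho_b+\eta,\rho_b+\eta)$, where $0<\eta<\rho_c/2$. Along it, $y_1>-\rho_a$ and $y_1+y_2<\sqrt2\rho_c$, so $a$ stays on and $c$ stays off. At its end, $b$ is on. The same holds for nearby paths. By recurrence and full support, $X$ almost surely follows such a path at some time. Thus the formula has probability zero under the hysteretic label.

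\subsection{Bursts and Isolated Crossings Are Distinguishable}

Let $z$ say that a scalar position is zero. The formula $\neg z\Until(z\wedge(\neg z\Until\neg z))$ states that zero is reached and that the first zero is isolated. The cell graph has two adjacent cells.

For $\dd X=-X\,\dd t+\dd W$ from $X_0=1$, the first event is a burst. At its first point, the conjunction $A$ in~\eqref{eq:u2} is false for $\alpha=\neg z$, so the formula has probability zero. For $\dd q=v\,\dd t$, $\dd v=-(q+v)\,\dd t+\dd W$ from $(1,0)$, the first event is a point and the formula has probability one. Hence the case of Assumption~\ref{ass:class} is a necessary input in Theorem~\ref{thm:decide}.

\subsection{The Hypotheses of the Structure Theorem}

Let $X_t=t-1$ and $p(y)=e^{-1/y^2}\sin(1/y)$, with $p(0)=0$. Isolated crossings accumulate at time $1$. Exceptional thresholds therefore occur in Theorem~\ref{thm:tame}(a), and smoothness cannot replace analyticity in (b).

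Planar Brownian motion from the origin visits all four open quadrants immediately, whereas a burst has at most three labels. Thus $x\notin\Bd$ cannot be omitted, even if events at time $0$ are allowed.

\section{Conclusion}
\label{sec:conclusion}

The label of a nonexplosive analytic SDE with analytic predicates, started off the boundary, chatters only in bursts. The same is true at almost every threshold for locally Lipschitz coefficients and $C^2$ predicates. Reading a burst as one letter gives exact traces and complete certificates for continuous-time LTL. For the recurrent systems of Assumption~\ref{ass:class}, it reduces almost-sure verification to a finite graph, where nonpunctual formulas are decidable and arbitrary metric formulas are not.

As in~\cite{source}, completeness of the certificates refers to arbitrary Borel functions. We have not determined the complexity of the decision procedure. Decidability over an infinite horizon for transient systems, and for second-order systems with predicates on the velocity, is not settled here.

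\appendix

\subsection{Proofs of Section~\ref{sec:structure}}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:two}]
It suffices to treat a compact set $C\subseteq O$. Let $\tau$ be the first time $t\ge u$ with $X_t\in C$ and $Y_t=0$, and suppose that $A=\{\tau<v\}$ has positive probability. The coefficients are continuous along the path. Hence, on $A$ and for fixed $t>0$,
\[
r^{-1}Y_{\tau+r^2t}-c(X_\tau)\,r^{-1}(W_{\tau+r^2t}-W_\tau)\longrightarrow0
\]
in probability as $r\downarrow0$. Indeed, the drift contributes $O(r)$, and the quadratic variation of the remaining stochastic integral tends to zero.

The rescaled increments of $W$ form a Brownian motion independent of $\mathcal F_\tau$. Also, on $A$, we have $\tau+r^2t<v$ and $X_{\tau+r^2t}\in O$ for small $r$. A change of variables in $\mu(r)$ and Fatou's lemma give
\[
\liminf_{r\downarrow0}r^{-2}\mu(r)\ge\int_0^\infty\Pr\bigl(A,\ \lVert c(X_\tau)B_t\rVert\le\tfrac12\bigr)\,\dd t,
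\]
where $B$ is a Brownian motion independent of $\mathcal F_\tau$.

For a fixed $2\times m$ matrix $c$, the vector $cB_t$ has two independent principal components with variances $O(t)$, possibly zero. Each is at most $1/4$ in absolute value with probability at least a constant times $t^{-1/2}$ for $t\ge1$. Therefore $\int_0^\infty\Pr(\lVert cB_t\rVert\le1/2)\,\dd t=\infty$. Conditioning on $\mathcal F_\tau$ shows that the right side above is infinite, contrary to~\eqref{eq:occupation}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:one}]
By exhaustion, assume that $O$ is relatively compact. Then $c$ is bounded on $O$, and $\lvert b\rvert\le b_0$ there for some $b_0$. In this proof, a \emph{zero} is a time $t\in(u,v)$ with $Y_t=0$ and $X_t\in O$. Condition~\eqref{eq:occupation} gives $\mu(0)=0$, so the zeros almost surely form a null set.

Call a zero \emph{upward} if $Y\ne0$ on some interval just before it and $Y\ge0$ on some interval just after it. Define \emph{downward} zeros with $Y\le0$ instead. We claim that there are finitely many of each.

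Fix a partition $u=t_0<\dots<t_J=v$. Let $\tau_j$ be the first time $t\ge t_j$ with $Y_t=0$, and let $A_j=\{\tau_j<t_{j+1},\ X_{\tau_j}\in O\}$. On $A_j$, put
\[
\rho_j=t_{j+1}\wedge\inf\{t\ge\tau_j:Y_t\notin[0,r)\text{ or }X_t\notin O\}.
\]
Since $Y_{\rho_j}\ge0$, optional stopping yields
\[
r\,\Pr(A_j,\ Y_{\rho_j}=r)\le\E[\one_{A_j}Y_{\rho_j}]\le b_0\,\E[\one_{A_j}(\rho_j-\tau_j)].
\]
The intervals $[\tau_j,\rho_j)$ are disjoint and are counted in $\mu(r)$. Thus $\sum_j\Pr(A_j,\ Y_{\rho_j}=r)\le b_0\mu(r)/r$.

If $A_j$ holds and $\tau_j$ is upward, then $Y_{\rho_j}=r$ for all small $r$, because the zeros contain no interval. By Fatou's lemma, the expected number of such $j$ is at most $b_0\liminf_{r\downarrow0}\mu(r)/r$. Any finite set of upward zeros occurs among these $\tau_j$ for all sufficiently fine dyadic partitions. A second use of Fatou's lemma gives the same bound for the expected number of all upward zeros. Applying this to $-Y$ proves the claim.

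An isolated zero is upward or downward. There are therefore finitely many, and any other zero has a neighbourhood on which $X\in O$ and no zero is isolated. Suppose that $Y\ge0$, or $Y\le0$, near some zero in this neighbourhood. The zeros near it are infinitely many and nowhere dense, so they enclose infinitely many gaps. The right endpoints of these gaps are upward or downward, which is impossible. Hence $Y$ is simple on that neighbourhood.
\end{IEEEproof}

We will use the following consequence of Lemma~\ref{lem:two}.
\begin{quote}
(P) Let $X$ solve an SDE with smooth coefficients on an analytic manifold. If $\E\int_u^v\one\{X_t\in\cdot\}\,\dd t$ has a locally bounded density on an open set, then $X$ almost surely avoids any given thin subset of that open set during $[u,v)$.
\end{quote}
Indeed, a submanifold of codimension at least two lies locally in $\{F=0\}$ for a submersion $F$ into $\R^2$, which a cutoff extends to the whole manifold. Locally, $\{\lVert F\rVert\le r\}$ has volume $O(r^2)$.

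\begin{IEEEproof}[Proof of Proposition~\ref{prop:leaf}]
Let $d=\dim M$. If $d=0$, then $X$ is constant, so assume $d\ge1$. The fields $V_j$ are tangent to $M$. The Stratonovich equation that they define on $M$ has a solution up to an explosion time $\zeta$, and on $\{\zeta<\infty\}$ this solution has no limit in $M$ as $t\uparrow\zeta$~\cite[Ch.~V]{iw}. By pathwise uniqueness it equals $X$ on $[0,\zeta)$. We show that $\zeta=\infty$.

\emph{The rank does not drop.} We adapt the finite generation argument of Hermann~\cite{hermann}. The ring of analytic germs at a point of $\R^n$ is Noetherian. Hence the point has a neighbourhood $U$ and fields $Z_1,\dots,Z_r\in\mathfrak g$, which include $V_0,\dots,V_m$, such that $[V_j,Z_k]=\sum_lc_{jkl}Z_l$ with $c_{jkl}$ analytic on $U$. By induction on the length of brackets, the $Z_k$ span $\mathfrak g(y)$ at every $y\in U$.

The derivative of $Z_k$ along $V_j$ is $(DV_j)Z_k+\sum_lc_{jkl}Z_l$. By multilinearity, the vector $\Delta$ of all $d\times d$ minors of $(Z_1\ \cdots\ Z_r)$ satisfies $V_j\Delta=A_j\Delta$ with analytic matrices $A_j$. Thus, while $X$ is in a ball with closure in $U$, the process $\Delta(X)$ solves a linear It\^o equation with bounded coefficients. The process $\log\lVert\Delta(X)\rVert^2$ then has bounded drift and diffusion coefficients, so $\Delta(X)$ cannot reach zero from a nonzero value.

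We apply this to countably many balls covering $\R^n$ and to rational starting times. It gives $\dim\mathfrak g(X_\zeta)\ge d$ almost surely on $\{\zeta<\infty\}$. Equality follows from lower semicontinuity of the rank.

\emph{There is no explosion in $M$.} On this event let $y=X_\zeta$. Choose $Z_1,\dots,Z_d\in\mathfrak g$ forming a basis of $\mathfrak g(y)$, and a complementary subspace $E$. The map
\[
\Phi(a,e)=\exp(a_1Z_1)\circ\dots\circ\exp(a_dZ_d)(y+e)
\]
is a diffeomorphism from a product of small balls in $\R^d\times E$ onto a neighbourhood of $y$. Flows of fields in $\mathfrak g$ preserve leaves and are smooth on them. Hence a slice $\Phi(\cdot,e)$ that meets $M$ is contained in $M$ and, having dimension $d$, parametrizes an open subset of $M$.

For $t$ close to $\zeta$, the path $X_t$ is continuous in $M$ and lies in the union of these disjoint open sets. It therefore stays in one slice, which must be the slice $e=0$ because $X_t\to y$. It follows that $X_t\to y$ in $M$, a contradiction.

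\emph{Density.} It\^o's formula gives $\int(\phi-\mathcal L\phi)\,\dd G=\phi(x)$ for $\phi\in C_c^\infty(M)$. Thus $(\mathcal L^*-1)G=0$ on $M\setminus\{x\}$ in the sense of distributions, where the adjoint refers to the Riemannian volume. H\"ormander's theorem~\cite{hormander} states that an operator $\sum_jU_j^2+U_0+c$ with smooth coefficients is hypoelliptic if $U_0,\dots,U_m$ and their iterated brackets span every tangent space. The operator $\mathcal L^*-1$ has this form, with $U_j=V_j/\sqrt2$ and $U_0=-V_0+\sum_{j\ge1}(\operatorname{div}V_j)V_j$. The bracket condition holds on $M$ by the definition of a leaf, so $G$ is smooth on $M\setminus\{x\}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:regular}]
We work in one of countably many connected charts. A nonzero analytic function $p$ vanishes to finite order at each point, so
\begin{equation}
\{p=0\}\subseteq\bigcup_\nu\{\partial^\nu p=0,\ \nabla\partial^\nu p\ne0\},
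\label{eq:cover}
\end{equation}
where $\nu$ ranges over multi-indices. The right side is a countable union of connected analytic hypersurfaces. Apply this to $p=p_1\cdots p_N$, and let $H$ be one of these hypersurfaces, with defining function $s=\partial^\nu p$.

Let $k_i$ be the least order to which $p_i$ vanishes at a point of $H$. Some partial derivative of $p_i$ of order $k_i$ is not identically zero on $H$. By~\eqref{eq:cover} applied within $H$, its zeros in $H$ form a thin set.

Let $z\in H$ be a boundary point outside these thin sets. In local coordinates with $s$ as the first coordinate, all derivatives of $p_i$ of order less than $k_i$ vanish on $\{s=0\}$. Hence $p_i=s^{k_i}u_i$ with $u_i$ analytic. The order of $p_i$ at $z$ is exactly $k_i$, so $u_i(z)\ne0$ and $z$ is regular.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:tame}]
Consider a path that starts off the boundary and has the following property. Near each boundary time there is a simple function $Y$ whose zeros are the boundary times and whose sign determines the label. We first show that its label signal is tame.

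The set $D$ of boundary times is closed and nowhere dense. By compactness, there are times $0=t_0<t_1<\cdots$ outside $D$, tending to infinity, such that each $[t_j,t_{j+1}]$ misses $D$ or lies in one of the neighbourhoods above. The set $D\cap[t_j,t_{j+1}]$ is then empty, a point, or a Cantor set. In the last case, colouring the gaps by $\sgn Y$ makes its convex hull a burst. Since the label is locally constant outside $D$, the signal is tame. It remains to verify the property.

(a) Define the probability measure $G$ on $\R^n$ as in Proposition~\ref{prop:leaf}. By Lebesgue's differentiation theorem for measures, its images under each $p_i$ and each pair $(p_i,p_j)$, $i\ne j$, have finite upper density at Lebesgue-almost every point. For almost every $\theta$, therefore, $p_i(x)\ne\theta_i$ for all $i$, and~\eqref{eq:occupation} holds with $O=\R^n$ on every bounded time interval for all the functions $p_i-\theta_i$ and all their pairs. By Lemma~\ref{lem:two}, exactly one predicate vanishes at each boundary time, and the others keep their signs nearby. Lemma~\ref{lem:one} applies to the one that vanishes.

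(b) We work on the leaf $M$, where no $p_i$ is identically zero because $x\notin\Bd$. By Proposition~\ref{prop:leaf}, $G$ has a locally bounded density near $\Bd\cap M$. By Lemma~\ref{lem:regular} and (P), $X$ meets the boundary only at points that are regular in $M$. Cover these points by countably many small open sets $O$, each with a defining function $s$, extended smoothly to $M$. Since $\dd s\ne0$, we have $G(O\cap\{\lvert s\rvert\le r\})=O(r)$. Lemma~\ref{lem:one} applies to $Y=s(X)$.

In both cases, Lemma~\ref{lem:one} also shows that $D$ is null.
\end{IEEEproof}

\subsection{Proofs of Section~\ref{sec:traces}}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:translation}]
(a) We begin with two observations. First, an open subinterval of a frame that meets its Cantor set contains all kinds in $\Kinds^\circ$. It contains uncountably many points of the Cantor set, and hence the kind $\ko$. Given three such points, there are gaps of both colours near the middle one, and their closures lie between the outer two.

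Second, every subformula is constant on each component $C$ of the complement of the frames. This follows by induction. If $\alpha$ and $\beta$ are constant on $C$, so is $\alpha\Until\beta$, because $C$ has no last point. If the collapse is periodic, then for all $t\in C$ the sets $t+I$ contain the same frames, miss all other frames, and meet the same components. This handles $\Diamond_I$.

We now prove by induction that $\varphi$ holds at a time $t$ of kind $\kappa$ if and only if $\varphi^\kappa$ holds at $\pi(t)$. Atoms and Boolean connectives are immediate.

\emph{Until.} Let $\varphi=\alpha\Until\beta$, and suppose first that $t$ is the last point of its fibre. A witness $t'$ lies in a later fibre, and $\alpha$ must hold on all fibres in between. If $t'$ is the first point of its fibre, the remaining requirement is $\beta^\kf$. Otherwise, the kinds preceding $t'$ in its fibre are exactly $\kf$ and those of $\Kinds^\circ$, so such a witness exists if and only if $\alpha^\kf\wedge A\wedge B$ holds. On a one-point fibre, this conjunction implies $\beta^\kf$. This proves~\eqref{eq:u1}.

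Suppose that $t$ lies in a frame and has kind $\kf$, $\ke\pm$ or $\ko$. Then the Cantor set accumulates at $t$ from the right, and all kinds of $\Kinds^\circ$ occur immediately after $t$. A witness in the same frame exists if and only if $A\wedge B$ holds. A later witness exists if and only if $A\wedge\alpha^\kl\wedge\varphi^\kl$ holds. This proves~\eqref{eq:u2}.

If $t$ lies in a gap or is its left endpoint, a witness lies in the gap, at its right endpoint, or later. These are the three alternatives in~\eqref{eq:u3}. Finally, if $t$ is outside the frames, the right sides of~\eqref{eq:u2} and~\eqref{eq:u3} both have the truth value of $\alpha\wedge(\beta\vee\varphi)$ at $t$. This is the value of $\varphi$, since $\alpha$ and $\beta$ are constant near $t$.

\emph{Timed eventually.} Let $I$ have endpoints $a\le b$, and put $s=\pi(t)$. By periodicity, $t+a$ and $t+b$ have kind $\kappa$ and lie over $s+a$ and $s+b$. This settles the case $a=b$.

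Let $a<b$ and let $t$ lie in a frame. Then $t+I$ consists of the fibres over $(s+a,s+b)$, a part of the fibre over $s+a$ whose kinds are $\Kinds_1$, and a part of the fibre over $s+b$ whose kinds are $\Kinds_2$. This gives~\eqref{eq:diamond}, because a witness in $(s+a,s+b)$ for its second or third term is also one for the first. If $t$ is outside the frames, then~\eqref{eq:diamond} expresses $\Diamond_J\alpha$ for an interval $J$ with endpoints $a$ and $b$. Inclusion of the endpoints is immaterial, since $\alpha$ is constant near $t+a$ and $t+b$.

Time $0$ has kind $\kf$, and (a) follows.

(b) An untimed formula $\gamma$ is constant on each interval $(s_j,s_{j+1})$ of $\Lambda^\flat$. We define discrete formulas $\gamma^\bullet$ and $\gamma^\circ$ whose values at position $j$ of the trace are the values of $\gamma$ at $s_j$ and on $(s_j,s_{j+1})$. Atoms and Boolean connectives are read from the letter. With the discrete next operator $\bigcirc$ and the usual nonstrict until $\mathsf U$, put
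\[
(\alpha\Until\beta)^\bullet=(\alpha\Until\beta)^\circ=\alpha^\circ\wedge\Bigl(\beta^\circ\vee\bigcirc\bigl[(\alpha^\bullet\wedge\alpha^\circ)\,\mathsf U\,(\beta^\bullet\vee(\alpha^\bullet\wedge\alpha^\circ\wedge\beta^\circ))\bigr]\Bigr).
\]
The alternatives correspond to a witness in the current open interval, at a later $s_i$, or in a later open interval. Take $\widehat\varphi=(\varphi^\flat)^\bullet$. Each of the two translations adds a bounded number of subformulas per subformula.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:cert}]
The boundary times form a null set. By Fubini's theorem, for almost every $\delta$, almost surely no $k\delta$ is a boundary time. Cutting a burst inside a gap leaves two bursts, so each sampling interval contains finitely many whole events.

A \emph{record} of a path on $[0,\delta]$ is a partition at rational multiples of $\delta$ that are not boundary times, with at most one event in each piece. It also specifies the type of each event and the labels before, on and after it, and the label of each piece without an event. There are countably many records, and each determines a nonempty finite piece of a trace.

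The paths that fit a record form a Borel set. Indeed, the zero sets of the predicates along the path are Borel functions into the space of compact sets. Being empty, a point or a Cantor set is a Borel property, as is having a given sign of $p_i$ on such a set. Labels on gaps can be tested at rational times.

Assign to each path the word of the first record that it fits, and a fixed letter if it fits none. Almost surely, the words of the successive sampling intervals concatenate to a trace of $\Lambda$. Take a deterministic parity automaton for $\widehat\varphi$. Append to $X_{k\delta}$ its state after $k$ words and the least priority met while reading the $k$th word, with an arbitrary priority for $k=0$. These components are updated by a Borel function of the next path segment, so the result is a Markov chain. Its parity condition is acceptance of the trace. Theorem~\ref{thm:translation}(b) and~\cite[Thm.~5]{source} finish the proof.
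\end{IEEEproof}

\subsection{Proofs of Section~\ref{sec:decide}}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:walks}]
The first three steps hold for every initial state off the boundary.

\emph{Densities.} In case (i) the brackets of $V_1,\dots,V_m$ span $\R^n$. In case (ii) the fields $V_j$ and $[V_0,V_j]$, $j\ge1$, do. Hence the leaf is $\R^n$, and H\"ormander's theorem applies to $\partial_t-\mathcal L^*$. For every initial distribution, $X_t$ thus has a density that is smooth in $(t,y)\in(0,\infty)\times\R^n$. In particular, a fixed positive time is almost surely not a boundary time.

\emph{Types of events.} By (P), only regular boundary points are visited. Let $s$ be the defining function near such a point.

In case (i), the fields $V_1,\dots,V_m$ cannot all be tangent to an open piece of $\{s=0\}$, since their brackets would be tangent too. By~\eqref{eq:cover}, the points of $\{s=0\}$ where all $V_js$ vanish form a thin set, which $X$ avoids. At the first boundary time after any given rational time, $s(X)$ therefore has nonzero diffusion coefficient. Its martingale part is a time-changed Brownian motion, and the law of the iterated logarithm shows that $s(X)$ takes both signs immediately. Hence no boundary time is isolated, and all events are bursts.

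In case (ii), $s(q_t)$ has the continuous derivative $\nabla s(q_t)^\top v_t$. The set $\{s=0,\ \nabla s^\top v=0\}$ is thin. Hence all events are points at which $s$ changes sign.

\emph{No integer distances.} Fix an integer $j\ge1$ and rationals $0<u<u'<u+1/2$, and put $t_*=u+j-1/4>u'$. Given $\mathcal F_{u'}$, the state $X_{t_*}$ has a density. Let $X'$ be an independent solution started at time $t_*$ from a standard Gaussian distribution. By the Markov property, the joint law of $X$ on $[0,u']$ and $X$ on $[t_*,\infty)$ is absolutely continuous with respect to that of $X$ on $[0,u']$ and $X'$.

The pair $(X_t,X'_{t+j})$, $t\in[u,u']$, solves an SDE on $\R^{2n}$, and its density is locally bounded uniformly in $t$. The set $\Bd\times\Bd$ is thin by~\eqref{eq:cover}, so the pair avoids it during $[u,u')$ by (P). Taking all $j,u,u'$, we conclude that almost surely no two boundary times differ by a nonzero integer.

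\emph{Proof of (a).} Let $D$ be the set of boundary times in $[0,T]$. Almost surely, $D$ misses $\Z$ and $T+\Z$, and no two points of the compact set $D\cup\{0,T\}$ differ by a nonzero integer. Their differences therefore stay a positive distance from $\Z\setminus\{0\}$.

Since $D$ is nowhere dense, we can cover it by the interiors of finitely many short disjoint closed intervals $J_i\subseteq(0,T)$ that meet $D$. If they are short enough, they and an interval $[T,T+\varepsilon]$ are disjoint modulo $1$ and contain no integer. We may also assume that on each $J_i$ the path stays in a neighbourhood of a regular point with connected sides, and has one event. If $s(X)$ has the same sign at both ends of $J_i$, that event is a burst, and we split $J_i$ inside a gap of the opposite sign.

Each $J_i$ now traverses an edge. Any times $s_i\in J_i$ give a generic walk $w$. Place the frame of the $i$th event inside $J_i$, with the colour $-$ on the side from which the path arrives. Put a frame on $[T,T+\varepsilon]$, and add all integer translates of these frames in $(0,\infty)$. The signal $\Lambda^T$ is constant on each added translate. Modulo $1$, the frames are ordered as the points $s_i$ and $T$ are, so a periodic collapse sends them to these points. Its collapsed signal is $w^\flat$.

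\emph{Proof of (b).} Cells are open and connected. Hence there is a smooth path $\gamma$ in $\R^k$, starting at the initial position, that follows the cells of $w$ and meets $\Bd$ only at the times $s_i$, transversally and at regular points of the prescribed edges. In case (ii), choose $\gamma$ with the given initial velocity. Let $\mathcal O$ be a small uniform ball around $\gamma$ in case (i), and around $(\gamma,\dot\gamma)$ in case (ii).

By the support theorem~\cite{sv}, applied after a cutoff outside a large ball, every uniform neighbourhood of a solution of $\dot y=V_0(y)+\sum_ju_j(t)V_j(y)$, $y(0)=x$, with piecewise smooth controls has positive probability. In case (ii), $(\gamma,\dot\gamma)$ is such a solution, by the rank condition. In case (i), such solutions approximate $\gamma$. To see this, join nearby points by short arcs tangent to $V_1,\dots,V_m$, using the Chow--Rashevskii theorem, and traverse the arcs so fast that the drift is negligible. Thus $\Pr_x(\mathcal O)>0$.

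Choose short intervals $J_i$ around the $s_i$ that, together with $[T,T+\varepsilon]$, are disjoint modulo $1$ and contain no integer. If $\mathcal O$ is small enough, its paths meet $\Bd$ only during the $J_i$. During each $J_i$ they stay near the regular point and pass from one side to the other. In case (i), the boundary times in $J_i$ almost surely span one burst, by the second step and Lemma~\ref{lem:one}. In case (ii), there is exactly one of them, since $\nabla s^\top v\ne0$ on $J_i$. The construction in (a) shows that $w$ describes $\Lambda$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:criterion}]
\emph{Truncation.} The operators $\wedge$, $\Until$ and $\Diamond_I$ are monotone. Induction therefore gives, at every time,
\begin{equation}
\chi^+\text{ holds on }\Lambda^T\ \Longrightarrow\ \chi\text{ holds on }\Lambda\ \Longrightarrow\ \chi^-\text{ holds on }\Lambda^T.
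\label{eq:sandwich}
\end{equation}
Call $\chi$ \emph{live} on $\Lambda$ if, for each of its subformulas $\alpha\Until\beta$, the formula $\beta$ holds at arbitrarily large times. We claim that, for a live $\chi$ and any $t_0$, the three statements in~\eqref{eq:sandwich} are equivalent at all times in $[0,t_0]$ once $T$ is large enough.

This is again an induction, in which only $\alpha\Until\beta$ needs an argument. Choose $t_1>t_0$ at which $\beta$ holds. For large $T$, the three readings of $\alpha$ and of $\beta$ agree on $[0,t_1]$. In each reading, a witness later than $t_1$ can be replaced by $t_1$. The claim follows.

\emph{Feasible formulas recur.} Let the walk $w$ witness that $\chi$ is feasible, and take $\mathcal O$ from Proposition~\ref{prop:walks}(b). By Theorem~\ref{thm:translation}(a) and~\eqref{eq:sandwich}, $\Lambda\models\chi$ almost surely on $\mathcal O$. In particular, $\Pr_x(\Lambda\models\chi)>0$.

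The law of the solution depends weakly continuously on the initial state, and $\mathcal O$ is open. Hence $\Pr_y(\mathcal O)\ge\varepsilon>0$ for all $y$ in a closed ball around $x$ that misses $\Bd$. By recurrence, there are infinitely many stopping times, at least $T$ apart, at which $X$ is in this ball. By the strong Markov property and the conditional Borel--Cantelli lemma, the path after infinitely many of them lies in $\mathcal O$. Formulas refer only to the future, so $\chi$ almost surely holds at arbitrarily large times.

\emph{Pruning.} We show by induction that each pruned subformula is almost surely live, and almost surely equivalent to the original at all times. Consider $\alpha\Until\beta$ with pruned arguments. If $\Diamond\beta$ is feasible, the previous step shows that $\beta$ almost surely holds at arbitrarily large times, so $\alpha\Until\beta$ is live.

Now suppose that $\beta$ holds at some positive time with positive probability. Since $\beta$ is live, the claim gives, on this event, $\Lambda^T\models(\Diamond\beta)^+$ for all large $T\in\frac12+\N$. Proposition~\ref{prop:walks}(a) and Theorem~\ref{thm:translation}(a) then show that $\Diamond\beta$ is feasible. Consequently, if $\Diamond\beta$ is not feasible, $\alpha\Until\beta$ is almost surely false at all times.

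\emph{Criterion.} If $\neg\varphi'$ is feasible, it has positive probability. Conversely, $\neg\varphi'$ is almost surely live. If it has positive probability, then it is feasible by the claim, Proposition~\ref{prop:walks}(a) and Theorem~\ref{thm:translation}(a).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:feasible}]
Connected components, closures and dimensions of rational semialgebraic sets are computable~\cite{bpr}. This gives the cells and the cell of $x$. For a triple $(c,h,c')$, consider the boundary points with label $h$ that lie in the closures of $c$ and $c'$ and of no other cell. If the triple is an edge, this set has dimension $k-1$. Conversely, a semialgebraic set of dimension $k-1$ is not thin, so it contains a regular point by Lemma~\ref{lem:regular}. Thus the edges are computable.

Let $\chi$ be nonpunctual, so that $(\chi^+)^\flat$ is too. By~\cite{afh}, one can construct a timed automaton with B\"uchi conditions that accepts exactly its finitely variable models. Take the product with the cell graph, so that only signals of walks are accepted, and add a clock that is reset at every transition. Mark the start of a run, one transition at each $s_i$, and one at $T$. We must decide whether some accepting run has marked times with distinct fractional parts.

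We use the region construction of~\cite{ad}, with one maximal constant $M\ge1$ for all clocks. Whether a configuration has an accepting time-divergent continuation is decidable and depends only on its location and region. It thus suffices to consider finite sequences of transitions, each annotated with the region in which it is taken, that end at the mark $T$ in a configuration with such a continuation. The realizable sequences form a computable regular language.

Fix one of them, with transition times $0=r_0\le r_1\le\dots\le r_J$. Link $i$ and $j$ if, at transition $j$, a clock last reset at transition $i$ has an integer value at most $M$. The realizations of the sequence are the solutions of finitely many strict inequalities and of the equations that fix $r_j-r_i$ for linked pairs. Equality of the fractional parts of two clocks below $M$ adds no equation, since it gave a link when the later of the two was reset.

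If two marks lie in one component of the link graph, their times differ by an integer in every realization. Otherwise, take any realization and shift each component other than that of $0$ by a small amount of its own. All constraints are preserved, and for almost all shifts the marked times have distinct fractional parts.

A finite automaton can check that no component contains two marks. It stores the partition of the clocks according to the component of their last reset, and for each block whether its component contains a mark. A component that is represented by no clock receives no further links. Feasibility is therefore nonemptiness of a computable regular language.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:decide}]
Part (a) follows from Proposition~\ref{prop:criterion} and Lemma~\ref{lem:feasible}. The last assertion follows from Proposition~\ref{prop:criterion}, since feasibility depends only on the cell graph, the initial cell and the case.

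For (b), let $R$ be a horizon, and let the atoms treat $\bot$ as a copy of a fixed letter of $\Sigma$. For $T>R$, the formula has the same value on $\Lambda$ and $\Lambda^T$. By Proposition~\ref{prop:walks} and Theorem~\ref{thm:translation}(a), $\neg\varphi$ has positive probability if and only if $w^\flat\models(\neg\varphi)^\flat$ for some generic walk with $T\in(R,R+1)$.

Such signals are constant from time $R+1$ on, where every subformula has a computable constant value. Satisfaction is therefore expressible in the first-order logic of $<$ and $+1$ over $[0,R+2)$. So are genericity and, with additional monadic predicates for the cells, the property of being a walk. Satisfiability of this logic by finitely variable predicates over a bounded interval is decidable~\cite{orw}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:undecidable}]
A 2-tag system has an alphabet $\{1,\dots,K\}$, a halting letter $H$, and nonempty words $P(a)$ for $a\ne H$. A step rewrites $ab\,u$ to $u\,P(a)$. It is undecidable whether a given word $u_0$, not beginning with $H$, leads to a word beginning with $H$~\cite{cm}. In that case we say that the system halts.

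\emph{A queue on the trajectory.} The formula
\[
r_a=(y=0)\wedge\bigl((y>0)\Until(y\ge a)\bigr)\wedge\neg\bigl((y>0)\Until(y\ge a+1)\bigr)
\]
holds at the starting times of the positive excursions with height in $[a,a+1)$. We call these times occurrences of $a$. By continuity of the path, they are locally finite. Let $w_a=\Diamond_{[1,1]}r_a$, and let $Q(t)$ be the word of occurrences in $(t,t+1]$. As $t$ increases, $r_a$ removes the head $a$ of $Q$, and $w_a$ appends $a$.

Call the formulas $r_a$ and $w_a$ symbols. For a word $u$, let $w_u$ be the corresponding sequence of symbols $w_a$. Let $\mathit{none}$ say that no symbol holds, and let $z!$ say that $z$ is the only symbol that holds. Write $\langle z\rangle\chi=\mathit{none}\Until(z!\wedge\chi)$ and $\langle z_1\cdots z_l\rangle\chi=\langle z_1\rangle\cdots\langle z_l\rangle\chi$. Define
\begin{align*}
\mathit{cut}&=\Bigl(\bigvee_aw_a\Bigr)\wedge\Bigl(\mathit{none}\Until\bigvee_ar_a\Bigr),\\
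\mathit{step}&=\bigvee_{a\ne H}\bigvee_b\langle r_ar_bw_{P(a)}\rangle\,\mathit{cut},\\
\mathit{run}&=\mathit{step}\wedge\bigl((\mathit{cut}\Rightarrow\mathit{step})\Until(\mathit{cut}\wedge\langle r_H\rangle\top)\bigr),\\
\psi&=\Diamond\Bigl(\Bigl(\Box_{(0,1]}\bigwedge_a\neg r_a\Bigr)\wedge\langle w_{u_0}\rangle\,\mathit{run}\Bigr).
\end{align*}

\emph{If $\psi$ holds on a continuous path, the system halts.} The queue is empty at the time witnessing $\psi$, and equals $u_0$ after the symbols $w_{u_0}$. Whenever $\mathit{step}$ holds, the next time at which $\mathit{cut}$ holds is the end of the block $r_ar_bw_{P(a)}$. By then the queue has undergone one step of the tag system. The formula $\mathit{run}$ repeats this until a cut at which the head is $H$. By local finiteness, that takes finitely many steps.

\emph{If the system halts, $\psi$ has positive probability.} Place occurrences spelling $u_0$ in $(2,5/2)$. For each step of the computation in turn, let $t$ be the time of the second letter read. Place occurrences spelling $P(a)$ just after $t+1$, so close to it that their symbols $w$ precede the next letter of the queue. The resulting finite schedule satisfies $\psi$, with witness $1/2$, and no two symbols are simultaneous. Let $T$ exceed its last time by $2$. Then $\psi$ remains true under small changes of the scheduled times, whatever happens after $T$.

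Let $\gamma$ equal $-1$ on $[0,T]$, except for a narrow triangular spike reaching $a+1/2$ at each scheduled occurrence of $a$. A path within distance $1/4$ of $\gamma$ is negative outside the spikes. In each spike it has exactly one excursion that reaches $1$, and the height of this excursion lies in $(a,a+1)$. Such paths satisfy $\psi$ and have positive Wiener measure.

Hence $\neg\psi$ holds almost surely if and only if the tag system does not halt.
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{cy} C. Courcoubetis and M. Yannakakis, ``The complexity of probabilistic verification,'' \emph{J. ACM}, vol.~42, no.~4, 1995.
\bibitem{abate} A. Abate, M. Giacobbe, S. Ichtchenko, and D. Roy, ``Complete $\omega$-regular supermartingale certificates,'' arXiv:2605.21134, 2026.
\bibitem{afh} R. Alur, T. Feder, and T. A. Henzinger, ``The benefits of relaxing punctuality,'' \emph{J. ACM}, vol.~43, no.~1, 1996.
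\bibitem{orw} J. Ouaknine, A. Rabinovich, and J. Worrell, ``Time-bounded verification,'' in \emph{Proc. CONCUR}, 2009.
\bibitem{cdkm} T. Chen, M. Diciolla, M. Kwiatkowska, and A. Mereacre, ``Time-bounded verification of CTMCs against real-time specifications,'' in \emph{Proc. FORMATS}, 2011.
\bibitem{prajna} S. Prajna, A. Jadbabaie, and G. J. Pappas, ``A framework for worst-case and stochastic safety verification using barrier certificates,'' \emph{IEEE Trans. Autom. Control}, vol.~52, no.~8, 2007.
\bibitem{xue} B. Xue, ``Sufficient and necessary smooth barrier-like conditions for continuous-time stochastic reach-avoid verification,'' arXiv:2609.23981, 2026.
\bibitem{kms} A. Bahari Kordabad, R. Majumdar, and S. Soudjani, ``Almost sure reachability in continuous-time stochastic systems,'' arXiv:2605.03595, 2026.
\bibitem{futopcu} J. Fu and U. Topcu, ``Computational methods for stochastic control with metric interval temporal logic specifications,'' arXiv:1503.07193, 2015.
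\bibitem{iyk} M. Ikeda, Y. Yamagata, and T. Kihara, ``On the metric temporal logic for continuous stochastic processes,'' arXiv:2308.00984, 2023.
\bibitem{reng} V. Renganathan, ``Temporal-logical stochastic processes,'' arXiv:2610.29209, 2026.
\bibitem{source} A. Bahari Kordabad, R. Majumdar, M. H. Mamduhi, and S. Soudjani, ``Complete certificates for temporal specifications on stochastic differential equations,'' arXiv:2611.41713, 2026.
\bibitem{ks} I. Karatzas and S. E. Shreve, \emph{Brownian Motion and Stochastic Calculus}, 2nd ed. Springer, 1991.
\bibitem{mnp} O. Maler, D. Nickovic, and A. Pnueli, ``From MITL to timed automata,'' in \emph{Proc. FORMATS}, 2006.
\bibitem{mn} O. Maler and D. Nickovic, ``Monitoring temporal properties of continuous signals,'' in \emph{Proc. FORMATS/FTRTFT}, 2004.
\bibitem{rama} S. Ramasubramanian, ``Hitting of submanifolds by diffusions,'' \emph{Probab. Theory Related Fields}, vol.~78, 1988.
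\bibitem{dek} A. Dvoretzky, P. Erd\H{o}s, and S. Kakutani, ``Nonincrease everywhere of the Brownian motion process,'' in \emph{Proc. 4th Berkeley Symp. Math. Statist. Probab.}, vol.~II, 1961.
\bibitem{nagano} T. Nagano, ``Linear differential systems with singularities and an application to transitive Lie algebras,'' \emph{J. Math. Soc. Japan}, vol.~18, 1966.
\bibitem{bg} J. P. Burgess and Y. Gurevich, ``The decision problem for linear temporal logic,'' \emph{Notre Dame J. Formal Logic}, vol.~26, no.~2, 1985.
\bibitem{fmr} T. French, J. McCabe-Dansted, and M. Reynolds, ``Model checking general linear temporal logic,'' in \emph{Proc. TABLEAUX}, 2013.
\bibitem{eisner} C. Eisner, D. Fisman, J. Havlicek, Y. Lustig, A. McIsaac, and D. Van Campenhout, ``Reasoning with temporal logic on truncated paths,'' in \emph{Proc. CAV}, 2003.
\bibitem{ghj} V. Gupta, T. A. Henzinger, and R. Jagadeesan, ``Robust timed automata,'' in \emph{Proc. HART}, 1997.
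\bibitem{hr} T. A. Henzinger and J.-F. Raskin, ``Robust undecidability of timed and hybrid systems,'' in \emph{Proc. HSCC}, 2000.
\bibitem{iw} N. Ikeda and S. Watanabe, \emph{Stochastic Differential Equations and Diffusion Processes}, 2nd ed. North-Holland, 1989.
\bibitem{hermann} R. Hermann, ``The differential geometry of foliations, II,'' \emph{J. Math. Mech.}, vol.~11, 1962.
\bibitem{hormander} L. H\"ormander, ``Hypoelliptic second order differential equations,'' \emph{Acta Math.}, vol.~119, 1967.
\bibitem{sv} D. W. Stroock and S. R. S. Varadhan, ``On the support of diffusion processes with applications to the strong maximum principle,'' in \emph{Proc. 6th Berkeley Symp. Math. Statist. Probab.}, vol.~III, 1972.
\bibitem{bpr} S. Basu, R. Pollack, and M.-F. Roy, \emph{Algorithms in Real Algebraic Geometry}, 2nd ed. Springer, 2006.
\bibitem{ad} R. Alur and D. L. Dill, ``A theory of timed automata,'' \emph{Theoret. Comput. Sci.}, vol.~126, no.~2, 1994.
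\bibitem{cm} J. Cocke and M. Minsky, ``Universality of tag systems with $P=2$,'' \emph{J. ACM}, vol.~11, no.~1, 1964.
\end{thebibliography}
\end{document}
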